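# How Many Features Does a Truthful Classifier Need? Latent Class Populations with Unequal Access to Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is being classified may hide unfavorable features, and the principal cannot tell a hidden feature from one that was never available. The optimal classifier for this setting is a minimum cut in a graph whose size is exponential in the number of features. We ask how many features it actually needs.

We consider discrete features that are independent within each of $L$ latent classes, with value probabilities that are zero or bounded below. Each agent has her features independently at a personal rate bounded away from $0$ and $1$. Within each class, this rate has density at most $1/\sigma$. The label may depend arbitrarily on the class, the rate and all underlying feature values.

We prove that $O(L^2\log(2L)/\sigma^2)$ features suffice to come within any fixed additive error of the best classifier on all $k$ features, however large $k$ is. For $L\ge2$ and small $\sigma$, this is tight up to the logarithm. With the other parameters fixed, a nearly optimal truthful classifier can therefore be learned in time polynomial in $k$ from $O(\log k)$ truthful examples. When the features are independent and missingness is independent of the data, a non-strategic analysis-of-variance ranking finds the features to keep.

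## 1 Introduction

Consider a lender that invites applicants to document their financial history. Thousands of items could be relevant, and each applicant can document only some of them. Some applicants have kept better records than others. A submitted document can be verified, but an omitted one may be either lost or unflattering. How many items should the lender look at?

Krishnaswamy et al. (2021) formalized this problem. They showed that one may restrict attention to *truthful* classifiers, under which hiding a feature never helps. Their Mincut classifier is optimal when the distribution is known, and their Hill-Climbing classifier combines subclassifiers on chosen subsets of features. Neither scales to many features. They therefore select a few features heuristically, or use an incentive-compatible logistic regression (IC-LR) on all of them, and they leave the choice of subsets open.

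With honest agents, discarding all but a few features can destroy almost all accuracy. With strategic agents, the answer depends on how unequal their access to data is.

**Example 1.** An applicant has an odd number $k$ of independent items, each equally likely to be good or bad. She should be accepted if most are good. Let $k\to\infty$.

Suppose every applicant can document each item with probability $0.8$. Accepting those who show at least $0.4k$ good items is truthful. By the central limit theorem, its loss tends to $\arccos(\sqrt{2/3})/\pi\approx0.196$.

Now let this probability vary across applicants, uniformly on $[0.7,0.9]$. If they are honest, a majority vote over the documented items has limiting loss below $0.19$. If they are strategic, counting good items fails, because the count mostly measures record keeping. Corollary 1 shows that every other classifier fails as well. The optimum is nearly attained on boundedly many items, and these are asymptotically independent of the majority. So the optimal loss tends to $1/2$.

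**Our contributions.** The model is given in Section 2, and the proofs are in Appendix A. Throughout, features are discrete, nonzero value probabilities are bounded below, and availability rates are bounded away from $0$ and $1$.

*How many features does the optimal classifier need? (Section 3)* Suppose there are $L$ latent classes, and the rate has density at most $1/\sigma$ in each. Then $O(L^2\log(2L)/\sigma^2)$ features suffice for any fixed excess loss (Theorem 1 and Corollary 1). The benchmark includes every classifier on all $k$ features, and the label can be any function of the underlying data. A bound independent of $k$ also holds for Lipschitz factor models of fixed dimension.

*Can fewer features do? (Section 4)* For $L\ge2$ and small $\sigma$, one may need $\Omega(L^2/\sigma^2)$ features just to reach loss $0.4$, although the optimal loss is nearly zero (Theorem 2). Moreover, for a rate distribution common to all classes, a bound independent of $k$ exists for every accuracy exactly when that distribution has no atoms (Corollary 2).

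*How should the features be chosen? (Section 5)* Running Mincut on all small subsets gives a polynomial-time approximation scheme that uses $O(\log k)$ examples (Theorem 3). For independent features and data-independent missingness, a ranking replaces the search, and the exponent of $k$ no longer depends on $\sigma$ (Theorem 4).

**Related work.** Strategic classification usually concerns costly changes to features (Hardt et al., 2016). Zhang, Cheng and Conitzer (2021) extend the minimum-cut method to more general reporting problems with an explicit type space, and Zhang and Conitzer (2021) study generalization for incentive-aware learning. Our question is whether the type space itself can be reduced to a size independent of $k$.

Withholding under uncertain availability goes back to Dye (1985); see Hart, Kremer and Perry (2017) for general evidence games. Frankel and Kartik (2019) show that unequal ability to game a signal makes it less informative. The closest work is by Gao (2022). Her sender holds an uncertain amount of i.i.d. data about one of finitely many states. In the continuum limit, she shows that only the outcomes maximizing pairwise likelihood ratios matter. Our certificates in Lemma 4 adapt that idea. We allow features with different distributions and labels that depend on the realized features, and we determine the number of features needed at finite $k$.

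Our other tools come from the analysis of Boolean functions. The Margulis–Russo formula relates total influence to the derivative of the acceptance probability. Friedgut (1998) approximates a function of total influence $K$ by one on $2^{O(K)}$ variables. Filmus and Minzer (2026), improving a result of Liu and Meng, obtain DNFs of width $2^{O(K)}$ for monotone functions at arbitrary bias. Biau (2026) estimates monotone functions under an assumed influence bound.

Here incentives force an influence bound of order $1/\sigma$ at typical rates. Approximating the classifier itself would then cost exponentially many features. We need only preserve its correlation with the label, and this costs quadratically many. The estimate behind this, Lemma 3, is a weighted form of the noise sensitivity theorem of Benjamini, Kalai and Schramm (1999); see also Keller and Kindler (2013). Its proof uses the known combination of martingale differences with a functional inequality, as in Falik and Samorodnitsky (2007).

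## 2 Preliminaries

**Strategically withheld features.** Let $\Sigma$ be a finite set and $\mathcal X=(\Sigma\cup\{*\})^k$, where $*$ marks a missing value. The point $x|_S$ agrees with $x$ on $S$ and is missing elsewhere. Write $x\to x'$ if $x'=x|_S$ for some $S$. An agent with data $x$ and label $y\in\{0,1\}$ wants to be accepted, so the loss of $f:\mathcal X\to\{0,1\}$ is
$$\ell(f)=\Pr\Big[y\ne\max_{x':\,x\to x'}f(x')\Big].$$

A function $f$ is *truthful* if $x\to x'$ implies $f(x)\ge f(x')$. Replacing $f$ by the maximum above shows that $\mathrm{OPT}=\min_f\ell(f)$ is attained by a truthful classifier. Let $\mathrm{OPT}_J$ be the least loss of a truthful classifier that depends only on the features in $J$, and let $\mathrm{OPT}_n=\min_{|J|\le n}\mathrm{OPT}_J$.

**The population.** An agent has a class $c\in[L]$, an *availability rate* $p\in[\epsilon,1-\epsilon]$, an underlying record $w\in\mathcal X$ and a label $y$. Here $0<\epsilon<1/2$. Given $(c,p,w,y)$, a set $S$ contains each feature independently with probability $p$, and the agent holds $x=w|_S$. The principal does not observe $c$ or $p$.

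The record may already contain missing entries, for reasons related to the class or the label. The law of $y$ given $(c,p,w)$ is arbitrary.

**Definition 1.** The population is an *$(L,\gamma)$-mixture with floor $q$* if there are numbers $\lambda_c(i,a)\in\{0\}\cup[q,1]$, with $\sum_{a\in\Sigma}\lambda_c(i,a)\le1$, such that almost surely
$$e^{-\gamma}\lambda_c(i,a)\le\Pr[w_i=a\mid c,p,w_1,\dots,w_{i-1}]\le e^{\gamma}\lambda_c(i,a)$$
for all $i\in[k]$ and $a\in\Sigma$. If $\gamma=0$, it is a *latent class population*.

**Definition 2.** The *concentration function* of the rate is
$$Q(t)=\mathbb E_c\Big[\sup_{p_0}\Pr[p_0\le p\le p_0+t\mid c]\Big].$$
The rate has *spread $\sigma$* if $Q(t)\le t/\sigma$ for all $t>0$.

A density bounded by $1/\sigma$ in each class gives spread $\sigma$. Necessarily $\sigma\le1$.

## 3 Few features suffice

Our main result holds for every distribution of rates on $[\epsilon,1-\epsilon]$.

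**Theorem 1.** *There is a constant $C=C(\epsilon,q)$ with the following property. Let $0<\delta<1/2$ and $0<\gamma\le\epsilon/4$. In every $(L,\gamma)$-mixture with floor $q$,*
$$\mathrm{OPT}_n\le\mathrm{OPT}+\delta+10\,Q(\gamma)\qquad\text{whenever}\qquad n\ge\frac{C}{\gamma^2}\Big(L^2\log\frac{2L}{\delta}+L\,\delta^{-C}\Big).$$

The proof has three steps.

1. The acceptance probability of a truthful classifier increases with the rate, and its derivative in $\log p$ is the total influence of the features. So within $O(\gamma)$ of any rate there is one at which the total influence is at most $1/\gamma$.
2. At such a rate, all but $O(1/\gamma^2)$ features can be replaced by fresh random values with little change in loss. Individual decisions may change a great deal. However, the label cannot depend on $S$, and this makes the changes nearly uncorrelated with it.
3. The fresh values must come from the agent's own class and rate, which she could misrepresent. A few more features let her prove that, on all the remaining ones, she could imitate the class and rate she claims. Such a claim gains her almost nothing.

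**Corollary 1.** *Fix $\epsilon,q$ and $0<\delta<1/2$. We have $\mathrm{OPT}_n\le\mathrm{OPT}+\delta$ in each of the following cases.*

*(a) The population has $L$ latent classes, floor $q$ and spread $\sigma$, and $n=O(L^2\log(2L)/\sigma^2)$.*

*(b) There is a latent factor $\theta\in[0,1]^r$. Given $(\theta,p)$, the $w_i$ are independent, with $\Pr[w_i=a\mid\theta,p]=\lambda_\theta(i,a)\ge q$. Each $\log\lambda_\theta(i,a)$ is $\Lambda$-Lipschitz in $\theta$ for the maximum norm, where $\Lambda\ge1$. Given $\theta$, the rate has density at most $1/\sigma$. For fixed $r$ and $\Lambda$, we may take $n=O(\sigma^{-2r-2}\log(2/\sigma))$.*

In these populations, no classifier on all the features, IC-LR included, beats the best small truthful classifier by more than $\delta$. The latter is a Max ensemble in the sense of Krishnaswamy et al., with one subclassifier for each subset of the $n$ chosen features.

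## 4 A matching lower bound

The factor $L^2$ arises because each class may need different evidence against each potential imitator. The factor $1/\sigma^2$ is the cost of measuring a frequency to precision $\sigma$. Both costs can occur together.

**Theorem 2.** *Let $\pi$ be a distribution on $[\epsilon,1-\epsilon]$ with concentration function $Q$. Let $0<t\le\epsilon/4$, let $\zeta>0$, and let $H$ be a positive integer. There is a population with $2H$ latent classes, floor $1/2$ and $p\sim\pi$ in every class, such that*
$$\mathrm{OPT}\le\frac{1-Q(t)}2+\zeta\qquad\text{and}\qquad\mathrm{OPT}_n\ge\frac12-\frac{t\sqrt n}{\epsilon^{3/2}H}\quad\text{for all }n.$$

Take $\pi$ uniform on an interval of length $\sigma\le\epsilon/4$, and take $t=\sigma$. The optimal loss is then at most $\zeta$, while loss $0.4$ requires at least $\epsilon^3H^2/(100\sigma^2)$ features. Thus Corollary 1(a) is tight up to the factor $\log(2L)$.

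**Corollary 2.** *Fix $L\ge2$, $q\le1/2$ and a distribution $\pi$ on $[\epsilon,1-\epsilon]$. Consider all populations, for all $k$, with at most $L$ latent classes, floor $q$ and $p\sim\pi$ in every class. Then $\sup(\mathrm{OPT}_n-\mathrm{OPT})\to0$ as $n\to\infty$ if and only if $\pi$ has no atoms.*

## 5 Choosing the features

Following Krishnaswamy et al., we assume that the training examples $(x,y)$ are i.i.d. and truthfully reported. Their Theorem 1 computes an optimal truthful classifier for any explicitly given distribution on a finite input space, in time polynomial in the size of that space.

**Searching over subsets.** For each $J$ of size $\min(n,k)$, apply that theorem to the empirical distribution projected onto $J$. Return the classifier with the least empirical loss. We call this procedure Subset-Mincut. It does not estimate the classes or the rates.

**Theorem 3.** *In any population, given*
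$$m=O\Big(\delta^{-2}\big((|\Sigma|+1)^n+n\log k+\log(1/\beta)\big)\Big)$$
*examples, Subset-Mincut runs in time $k^n\,\mathrm{poly}(m,k)$ and returns a truthful classifier. With probability at least $1-\beta$, its loss is at most $\mathrm{OPT}_n+\delta$. In particular, in either case of Corollary 1, with all parameters other than $k$ fixed, it attains loss $\mathrm{OPT}+2\delta$ in polynomial time from $O(\log k)$ examples.*

**Ranking the features.** Now suppose that $w$ has independent coordinates and no missing entries. Let $\phi(w)=\mathbb E[1-2y\mid w]$. Its orthogonal analysis-of-variance (Efron–Stein) decomposition is
$$\phi=\sum_{T\subseteq[k]}\phi_T,\qquad\phi_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[\phi\mid w_{T'}].$$
The *order-$d$ score* of feature $i$ is
$$W_i=\sum_{T\ni i,\ |T|\le d}\|\phi_T\|_2^2.$$
This score makes no reference to incentives. It is a higher-order relative of the single-feature ANOVA ranking used in the experiments of Krishnaswamy et al.

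**Theorem 4.** *Suppose that $w\in\Sigma^k$ has independent coordinates, each taking every value with probability at least $q$. Suppose that $(w,y)$ is independent of $p$, and that $p$ has spread $\sigma$. Fix $\epsilon,q$ and $0<\delta<1/2$, and let $d=\lceil(2/\epsilon)\log(15/\delta)\rceil$.*

*There are $n=O(1/\sigma^2)$ and $\tau=\Omega(\sigma^2)$ such that the following holds. If every score is estimated to within $\tau$, and $J$ consists of the $\min(n,k)$ features with the largest estimates, then $\mathrm{OPT}_J\le\mathrm{OPT}+\delta$.*

*Hence a truthful classifier with loss at most $\mathrm{OPT}+2\delta$ can be learned with probability $0.99$ using time and examples $k^{O(d)}\sigma^{-4}+2^{O(1/\sigma^2)}$.*

## 6 Conclusion

In latent class populations with a probability floor, unequal access to data limits the number of features worth examining. The limit scales as the inverse square of the spread in availability. Selecting features and then running Mincut is therefore nearly optimal among all classifiers.

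The constants have not been optimized, and the sample bounds are exponential in the number of selected features. We do not claim that the algorithms are practical as stated. The floor cannot be removed from a theorem about a fixed set of features (Appendix B). Without it, ensembles of many small subsets might still be nearly optimal, and we leave this open.

## Appendix A: Proofs

In Sections A.1–A.3, fix an $(L,\gamma)$-mixture with floor $q$ and $0<\gamma\le\epsilon/4$. Fix also an optimal truthful classifier $f$ and a parameter $\eta\in(0,1)$. Write
$$u=\log p,\qquad\kappa=\epsilon q/2,\qquad\rho=\sqrt{1-\epsilon},\qquad V=[\log\epsilon-3\gamma,\ \log(1-\epsilon)].$$

For $v\le0$, let $\mu_{c,v}$ be the product distribution on $\mathcal X$ under which feature $i$ equals $a\in\Sigma$ with probability $e^v\lambda_c(i,a)$. We always have $u+2\gamma<0$. For $v\in V$ we have $e^v\ge\epsilon/2$, so every nonzero one-coordinate probability of $\mu_{c,v}$ is at least $\kappa$.

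### A.1 Comparison with product distributions

**Lemma 1.** *Condition on $(c,p)$, and let $v\le u-\gamma$ and $u+\gamma\le v^+\le0$. One can construct $w^-\sim\mu_{c,v-u}$ and $x^+\sim\mu_{c,v^+}$ such that $S$ is independent of $(w^-,y)$ and*
$$x^+\to x\to x^-,\qquad\text{where }x^-:=w^-|_S\sim\mu_{c,v}.$$

*Proof.* Let $P_i(a)=\Pr[w_i=a\mid c,p,w_{<i}]$. If $w_i=a\in\Sigma$, use a fresh coin to set $w_i^-=a$ with probability $e^{v-u}\lambda_c(i,a)/P_i(a)\le1$. In every other case set $w_i^-=*$. Given the earlier coordinates and coins, $w_i^-=a$ has probability $e^{v-u}\lambda_c(i,a)$. So $w^-$ has the stated product law, and its construction does not involve $S$.

If $x_i\ne*$, set $x_i^+=x_i$. Otherwise set $x_i^+=a$ with probability
$$\frac{e^{v^+}\lambda_c(i,a)-pP_i(a)}{1-p\sum_{a'}P_i(a')},$$
and leave it missing with the remaining probability. These numbers are nonnegative and sum to at most $1$. Given the past, $x_i^+=a$ has probability $e^{v^+}\lambda_c(i,a)$, as required. ∎

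Let $A_c(v)=\mathbb E_{\mu_{c,v}}f$. Write $z^{i\gets a}$ for $z$ with feature $i$ set to $a$. The *influence* of feature $i$ under $\mu_{c,v}$ is
$$I_i=\mathbb E_{z\sim\mu_{c,v}}\big[f(z)-f(z^{i\gets*})\big].$$
The expression inside the expectation is nonnegative, since $f$ is truthful.

**Lemma 2 (Margulis–Russo formula).** *$A_c'(v)=\sum_iI_i$.*

*Proof.* Give each coordinate its own parameter $v_i$. Then
$$\mathbb Ef=\mathbb Ef(z^{i\gets*})+e^{v_i}\sum_a\lambda_c(i,a)\,\mathbb E\big[f(z^{i\gets a})-f(z^{i\gets*})\big].$$
The expectations on the right do not involve $v_i$. So the derivative in $v_i$ equals the second term, which is $I_i$. Sum over $i$. ∎

### A.2 Features of small influence do not help predict the label

For a set $J$ of features, define
$$f^J_{c,v}(z)=\mathbb E_{z'\sim\mu_{c,v}}\,f(z_J,z'_{[k]\setminus J}).$$
This function is defined on all of $\mathcal X$, is truthful, and depends only on $J$.

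We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). Consider a finite product space in which every one-coordinate outcome has probability at least $\kappa$. Let $\mathrm T_\rho h=\sum_T\rho^{|T|}h_T$, where the $h_T$ are the Efron–Stein components of $h$. The theorem states that if $s'>2$, $1/s+1/s'=1$ and $\rho\le(s'-1)^{-1/2}\kappa^{1/2-1/s'}$, then $\|\mathrm T_\rho h\|_2\le\|h\|_s$.

The bound on $\rho$ tends to $1$ as $s'\downarrow2$. So we may fix such an $s\in(1,2)$ depending only on $\epsilon$ and $q$. Put $\alpha=2/s-1\in(0,1)$. By Hölder's inequality,
$$\|\mathrm T_\rho h\|_2\le\|h\|_1^{\alpha}\,\|h\|_2^{1-\alpha}.\tag{1}$$

**Lemma 3.** *Let $w'$ have independent coordinates. Let $z$ be obtained by keeping each of them independently with probability $p'\le1-\epsilon$, and suppose that $z\sim\mu_{c,v}$ with $v\in V$. Let $\|\psi(w')\|_2\le1$. Order the features with $J$ first, and put*
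$$b_i=\big\|\mathbb E[\psi\mid w'_{\le i}]-\mathbb E[\psi\mid w'_{<i}]\big\|_2.$$
*Then $\sum_ib_i^2\le1$ and*
$$\Big|\mathbb E\big[(f-f^J_{c,v})(z)\,\psi(w')\big]\Big|\le\Big(2\sum_{i\notin J}I_i\,b_i\Big)^{\alpha}.$$

*Proof.* The first claim is orthogonality of martingale differences.

Let $Ph=\mathbb E[h(z)\mid w']$. On one coordinate, $Ph=p'h(w_i')+(1-p')h(*)$. Conditioning on whether the coordinate is kept gives $\operatorname{Var}h(z_i)\ge p'\operatorname{Var}h(w_i')$. Hence
$$\operatorname{Var}(Ph)=(p')^2\operatorname{Var}h(w'_i)\le\rho^2\operatorname{Var}h(z_i).$$
So each one-coordinate operator preserves constants and means, and has norm at most $\rho$ on functions of mean zero. Their tensor product $P$ therefore satisfies
$$\|(Ph)_T\|_2\le\rho^{|T|}\|h_T\|_2\ \text{ for all }T,\qquad\text{and so}\qquad\|Ph\|_2\le\|\mathrm T_\rho h\|_2.\tag{2}$$

Let $D_i=\mathbb E[f\mid z_{\le i}]-\mathbb E[f\mid z_{<i}]$. Then $f-f^J_{c,v}=\sum_{i\notin J}D_i$ and $\sum_i\|D_i\|_2^2\le1$. Subtracting $f(z^{i\gets*})$ from $f$ does not change $D_i$, because that function does not involve $z_i$. Thus $\|D_i\|_1\le2I_i$.

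The function $PD_i$ depends only on $w'_{\le i}$ and has mean zero given $w'_{<i}$. It is therefore orthogonal to the constants and to every martingale difference of $\psi$ except the $i$-th. By (1) and (2),
$$\big|\mathbb E[D_i\psi]\big|\le\|PD_i\|_2\,b_i\le(2I_ib_i)^\alpha\,(\|D_i\|_2\,b_i)^{1-\alpha}.$$
Sum over $i\notin J$ and apply Hölder's inequality. The lemma follows because $\sum_i\|D_i\|_2\,b_i\le1$ by Cauchy–Schwarz. ∎

### A.3 Constructing a small truthful classifier

**References.** Call $v\in V$ *calm* for class $c$ if $A_c'(v)\le1/\gamma$. The calm points form a compact set. For each $j=0,\dots,\lfloor1/\eta\rfloor$, take the least calm $v$ with $A_c(v)\ge j\eta$, if there is one. Call the resulting pairs $(c,v)$ *references*. There are at most $2L/\eta$ of them. By Lemma 2, each has total influence at most $1/\gamma$.

An agent's *own reference* is the reference $(c,v)$ of her class with the largest $v\le u-2\gamma$. We claim that it exists and satisfies
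$$A_c(v)\ge A_c(u-3\gamma)-\eta.\tag{3}$$
Indeed, since $0\le A_c\le1$, the mean value theorem gives a calm point $v^*\in[u-3\gamma,u-2\gamma]$. The reference for $j=\lfloor A_c(v^*)/\eta\rfloor$ lies at or below $v^*$, and its acceptance probability is at least $A_c(v^*)-\eta$. Monotonicity of $A_c$ now gives (3).

**Certificates.** Let
$$M=\big\lceil2(\kappa\gamma)^{-2}\log(3L/\eta^2)\big\rceil.$$
Fix an ordered pair of classes $(c',c)$, possibly equal. For each feature $i$ with $\sum_a\lambda_{c'}(i,a)>0$, define
$$R_i=\max_{a:\ \lambda_{c'}(i,a)>0}\ \frac{\lambda_{c'}(i,a)}{\lambda_c(i,a)}\in(0,\infty],$$
and let $a_i$ attain the maximum. Let $B(c',c)$ consist of $M$ such features with the largest $R_i$, with ties broken arbitrarily. If there are fewer than $M$, take them all. Let $J_0$ be the union of these blocks, so $|J_0|\le L^2M$.

A report $z$ *certifies* the reference $(c',v')$ if, for every $c$ with $|B(c',c)|=M$,
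$$\#\{i\in B(c',c):z_i=a_i\}\ \ge\ \Theta:=e^{v'}\sum_{i\in B(c',c)}\lambda_{c'}(i,a_i).\tag{4}$$
Each threshold satisfies $\Theta\ge\kappa M$. Revealing more features never invalidates a certificate.

**Lemma 4.** *Given $(c,p)$, the following both hold with probability at least $1-\eta$.*

*(i) The point $x$ certifies the agent's own reference.*

*(ii) Every reference $(c',v')$ certified by $x$ satisfies*
$$e^{v'}\lambda_{c'}(i,a)\le e^{u+2\gamma}\lambda_c(i,a)\qquad\text{for all }i\notin J_0,\ a\in\Sigma.\tag{5}$$

*Proof.* By Lemma 1, each count in (4), evaluated at $x$, lies stochastically between the corresponding counts under $\mu_{c,u-\gamma}$ and $\mu_{c,u+\gamma}$. These are sums of $M$ independent indicators.

For (i), the own reference has $v\le u-2\gamma$. So in each of its tests the lower sum has mean at least $e^\gamma\Theta\ge\Theta+\gamma\kappa M$. By Hoeffding's inequality, the test fails with probability at most $e^{-2\gamma^2\kappa^2M}$.

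For (ii), let $(c',v')$ violate (5) at some $i\notin J_0$. Then $R_i>e^{u+2\gamma-v'}$ for the pair $(c',c)$. Since $i$ was not selected, $B(c',c)$ has $M$ elements, and each has a ratio at least this large. The upper sum for this block therefore has mean at most $e^{-\gamma}\Theta\le\Theta-\gamma\kappa M/2$. So $x$ passes that test with probability at most $e^{-\gamma^2\kappa^2M/2}$.

The total failure probability is at most $(L+2L/\eta)\,e^{-\gamma^2\kappa^2M/2}\le\eta$. ∎

Given $(c,p)$, let $(c,v)$ be the own reference. Apply Lemma 1 with this $v$ and with $v^+=u+2\gamma$. Define the *residual*
$$\operatorname{res}_J(c,p)=\Big|\mathbb E\big[(f-f^J_{c,v})(x^-)\,(1-2y)\mid c,p\big]\Big|.$$

**Proposition 1.** *For every $J\supseteq J_0$,*
$$\mathrm{OPT}_J\le\mathrm{OPT}+3\eta+10\,Q(\gamma)+\mathbb E\,\operatorname{res}_J(c,p).$$

*Proof.* Define
$$g(z)=\max\big\{f^J_{c',v'}(z):\ z\text{ certifies }(c',v')\big\},$$
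with $g(z)=0$ if $z$ certifies nothing. This function is truthful, takes values in $[0,1]$, and depends only on $J$. The classifiers $\mathbf 1[g>t]$ are truthful too. Their average loss over $t\in[0,1]$ is $\mathbb Ey+\mathbb E[g(x)(1-2y)]$. Therefore
$$\mathrm{OPT}_J-\mathrm{OPT}\le\mathbb E\big[(g-f)(x)\,(1-2y)\big].\tag{6}$$

Condition on $(c,p)$ and put $\Gamma=A_c(v^+)-A_c(v)$. Since $f(x^-)\le f(x)\le f(x^+)$,
$$\mathbb E|f(x)-f(x^-)|\le\Gamma.\tag{7}$$

If $(c',v')$ satisfies (5), then outside $J$ a draw from $\mu_{c',v'}$ can be obtained by deleting features from a draw from $\mu_{c,v^+}$. Hence $f^J_{c',v'}\le f^J_{c,v^+}$ pointwise. On the event of Lemma 4, it follows that
$$f^J_{c,v}(x^-)\le f^J_{c,v}(x)\le g(x)\le f^J_{c,v^+}(x)\le f^J_{c,v^+}(x^+).$$
The two outer terms are in this order off that event as well, and their means are $A_c(v)$ and $A_c(v^+)$. Thus
$$\mathbb E|g(x)-f^J_{c,v}(x^-)|\le\Gamma+\eta.\tag{8}$$
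By (7) and (8), the right side of (6) is at most $2\,\mathbb E\Gamma+\eta+\mathbb E\operatorname{res}_J$.

It remains to bound $\mathbb E\Gamma$. By (3) and Fubini's theorem,
$$\mathbb E[\Gamma\mid c]\le\eta+\int_{-\infty}^0A_c'(t)\,\Pr[t-2\gamma\le u\le t+3\gamma\mid c]\,dt.$$
Since $p\le1$, the event in the integrand confines $p$ to an interval of length at most $5\gamma$. Five intervals of length $\gamma$ cover it. Also $A_c'\ge0$, and its integral is at most $1$. Averaging over $c$ gives $\mathbb E\Gamma\le\eta+5Q(\gamma)$. ∎

### A.4 Proofs for Section 3

*Proof of Theorem 1.* Let $\eta=\delta/4$ and $N=\lceil4\gamma^{-2}\eta^{-2/\alpha}\rceil$. Form $J$ by adding to $J_0$, for each reference, its $N$ most influential features (all features, if $k<N$). Then $|J|\le L^2M+2LN/\eta$, which is within the stated bound.

At any reference, the total influence is at most $1/\gamma$. So every $i\notin J$ has $I_i\le1/(\gamma N)$, and
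$$\sum_{i\notin J}I_i^2\le\frac1{\gamma^2N}.$$
Given $(c,p)$, apply Lemma 3 with $w'=w^-$, $z=x^-$ and $\psi=\mathbb E[1-2y\mid w^-,c,p]$. Because $S$ is independent of $(w^-,y)$, the quantity bounded by the lemma is exactly the residual. By Cauchy–Schwarz,
$$\operatorname{res}_J(c,p)\le\Big(\frac2{\gamma\sqrt N}\Big)^\alpha\le\eta.$$
Proposition 1 completes the proof. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\delta/2$ in place of $\delta$ and with $\gamma=\min(\delta\sigma/20,\epsilon/4)$. This gives (a).

For (b), partition $[0,1]^r$ into $L=\lceil\Lambda/\gamma\rceil^r$ cubes of side at most $\gamma/\Lambda$. Let $c$ be the cube containing $\theta$, and let $\lambda_c$ be the value of $\lambda_\theta$ at its center. The probability $\Pr[w_i=a\mid c,p,w_{<i}]$ is an average of $\lambda_\theta(i,a)$ over that cube, so Definition 1 holds. Given $c$, the rate still has density at most $1/\sigma$. Theorem 1 now gives the stated bound. ∎

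### A.5 Proofs for Section 4

*Proof of Theorem 2.* Choose $p_0\ge\epsilon$ with $\pi([p_0,p_0+t])=Q(t)$. The supremum is attained because the interval is closed and $\pi$ has compact support. Let $\omega=2t/\epsilon\le1/2$ and $\Sigma=\{1\}$.

Arrange the features in blocks $B_{jl}$ of size $m$, for $j,l\in\mathbb Z_H$. There are $2H$ equally likely classes.

- Positive class $j$ has $y=1$. It has $\lambda=1$ on row $j$ and $\lambda=0$ elsewhere.
- Negative class $l$ has $y=0$. It has $\lambda=1-\omega$ on column $l$ and $\lambda=1$ elsewhere.

Accept a report if, in some row, every block has at least $(p_0-t/2)m$ features present. This classifier is truthful. By Hoeffding's inequality, a positive agent with $p\ge p_0$ is rejected with probability at most $He^{-mt^2/2}$. A negative agent of class $l$ with $p\le p_0+t$ holds each feature of column $l$ with probability at most
$$(p_0+t)(1-\omega)\le p_0-t.$$
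She is therefore accepted with probability at most $He^{-mt^2/2}$. For large $m$, the loss is at most $(1-Q(t))/2+\zeta$.

Now let $g$ be a truthful classifier on a set $J$ with $|J|\le n$, and put $n_{jl}=|J\cap B_{jl}|$. By averaging, some $o\in\mathbb Z_H$ satisfies $\sum_jn_{j,j+o}\le n/H$. Pair positive class $j$ with negative class $l=j+o$, and let the latter withhold everything outside row $j$.

Given $p$, the two reports restricted to $J$ have product laws that differ in only $n_{jl}$ coordinates. In these coordinates the presence probabilities are $p(1-\omega)$ and $p$. The Kullback–Leibler divergence per coordinate is at most the $\chi^2$ divergence, which is $p\omega^2/(1-p)\le\omega^2/\epsilon$. Pinsker's inequality and the truthfulness of $g$ give
$$\Pr[g=1\mid\text{negative }l]\ \ge\ \Pr[g=1\mid\text{positive }j]-\omega\sqrt{n_{jl}/(2\epsilon)}.$$
Average over $j$ and use concavity of the square root:
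$$\ell(g)\ge\frac12-\frac\omega2\sqrt{\frac n{2\epsilon H^2}}\ge\frac12-\frac{t\sqrt n}{\epsilon^{3/2}H}.\qquad∎$$

*Proof of Corollary 2.* If $\pi$ has no atoms, its distribution function is uniformly continuous. Hence $Q(\gamma)\to0$ as $\gamma\to0$, and Theorem 1 applies.

If $\pi$ has an atom of mass $a$, then $Q(t)\ge a$ for every $t$. Fix $n$, and apply Theorem 2 with $H=1$ and $t,\zeta\to0$. The supremum is at least $a/2$. ∎

### A.6 Proofs for Section 5

*Proof of Theorem 3.* The algorithm minimizes empirical loss over all truthful classifiers on at most $n$ features. There are at most $k^n2^{(|\Sigma|+1)^n}$ of them. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all their empirical losses are within $\delta/2$ of their true losses. The algorithm solves at most $k^n$ cut problems, each on an input space of size at most $(|\Sigma|+1)^n=O(m)$. ∎

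*Proof of Theorem 4.* Use Section A.3 with $L=1$ and
$$\eta=\delta/15,\qquad\gamma=\min(\eta\sigma,\epsilon/4),\qquad\tau=\gamma^2\eta^{2/\alpha}/12,\qquad n=\max(M,\lceil d/\tau\rceil).$$
If $k\le n$, then $\mathrm{OPT}_J=\mathrm{OPT}$, so assume $k>n$. With one class, all ratios $R_i$ equal $1$. We may therefore break ties so that $J_0\subseteq J$.

We have $\sum_iW_i\le d\|\phi\|_2^2\le d$, so some feature in $J$ has score at most $d/n\le\tau$. Its estimate is at least that of every feature outside $J$. Hence $W_i\le3\tau$ for all $i\notin J$.

Condition on $p$. In this population, the coins of Lemma 1 keep each feature with probability $e^{v-u}$, whatever its value. So $x^-$ is obtained by keeping each coordinate of $w$ with probability $e^v$, independently of $(w,y)$. With $h=f-f^J_{c,v}$, the residual equals $|\mathbb E[h(x^-)\phi(w)]|$.

Split $\phi=\phi^{\le d}+\phi^{>d}$ according to $|T|$. Apply Lemma 3 with $w'=w$ and $\psi=\phi^{\le d}$. Here $b_i^2\le W_i$, so this part contributes at most
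$$\big(2\sqrt{3\tau}/\gamma\big)^\alpha=\eta.$$
By (2), the other part contributes at most $\rho^d\|h\|_2\le e^{-\epsilon d/2}\le\eta$. Finally, $Q(\gamma)\le\eta$. Proposition 1 gives $\mathrm{OPT}_J\le\mathrm{OPT}+15\eta=\mathrm{OPT}+\delta$.

It remains to estimate the scores. For $|T|\le d$ and $a\in\Sigma^T$, the event $x_T=a$ has probability at least $(\epsilon q)^d$. Since $S$ is independent of $(w,y)$,
$$\mathbb E[1-2y\mid x_T=a]=\mathbb E[\phi\mid w_T=a].$$
So with probability $0.995$, all these conditional means and all feature marginals can be estimated to within $\xi$ from $O(\xi^{-2}\log(2k))$ examples. Each $W_i$ is a sum of at most $k^d$ polynomials in these quantities, with Lipschitz constants bounded in terms of $d$ and $q$. It is therefore enough to take $\xi$ to be a small constant times $\tau/k^d$. This uses time and examples $k^{O(d)}\sigma^{-4}$.

Now run Mincut on $J$ with fresh examples. As in Theorem 3, this costs $2^{O(n)}$ and adds at most $\delta$ to the loss with probability $0.995$. ∎

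## Appendix B: Other observations

**The inverse square is needed for independent features too.** In Example 1, let $p$ be uniform on $[0.8,0.8+\sigma]$, and let $k$ be an odd integer nearest to $1/\sigma^2$. Let $\sigma\to0$. Given $p$, the normalized numbers of good items held and of good items overall are asymptotically jointly Gaussian, with correlation above $0.8$. The threshold $0.4k$ is within a bounded number of standard deviations of the mean of the former. So the counting classifier beats $1/2$ by a positive constant.

On the other hand, each nonempty $T$ lies in a random set of $n$ features with probability at most $n/k$. By symmetry, $\|\mathbb E[\phi\mid w_J]\|_2^2\le n/k$ whenever $|J|=n$. Thus $\mathrm{OPT}_n\ge1/2-\sqrt{n/k}$. For small fixed $\delta$, the bound $n=O(1/\sigma^2)$ in Theorem 4 is therefore tight.

**The floor is needed.** Let each of $k$ independent binary features equal $1$ with probability $1/k$, and let $y=1$ if some feature equals $1$. Take $p$ uniform on $[0.7,0.9]$. Accepting anyone who shows a $1$ has limiting loss at most $e^{-0.7}-e^{-1}<0.13$. Every classifier on boundedly many features has limiting loss at least $e^{-1}>0.36$.

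**Continuous features.** Suppose that the independent features of Theorem 4 are real-valued. Bin each of them into a common number of bins, each of probability at least $q$, and let $\bar w$ be the binned record. Put $\bar\phi=\mathbb E[\phi\mid\bar w]$ and $\xi=\mathbb E|\phi-\bar\phi|$.

Given a measurable truthful classifier $f$ on the original features, let $\bar f$ be its average when each reported value is resampled within its bin. Then $\bar f$ is truthful, and
$$\mathbb E[\bar f\phi]=\mathbb E[\bar f\bar\phi]=\mathbb E[f\bar\phi].$$
So some threshold of $\bar f$ has loss at most $\ell(f)+\xi$. Theorem 4, applied to the binned features, therefore competes with all truthful classifiers on the original features, with an additional error of at most $\xi$.
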